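\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ind}{\perp\!\!\!\perp}

\title{\bf Minimax regret in cost-aware dynamic treatment regimes under misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

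\begin{abstract}
Dynamic treatment regimes (DTRs) that pay for information must decide which covariates to measure as well as which treatments to give. In fixed dimension, Chen and Zhang (2025) bound the regret of a linear Q-learning method by $O_p(n^{-(1+r)/2}+\epsilon^{1+r})$, where $r$ is a margin exponent and $\epsilon$ a misspecification error. We let the dimension $d$ and the number $M$ of assessment options grow. Under explicit sample size conditions, we show that the minimax regret is of order
\[
\bigg[\sqrt{\frac{d\log M}{n}}+\epsilon+\min\Big\{\sqrt d\,\epsilon,\ \Big(\frac{\epsilon^2dM\log M}{n}\Big)^{1/(4+r)}\Big\}\bigg]^{1+r}.
\]
This order is exact when $M$ is bounded or $\epsilon=0$, and exact up to a power of $\log M$ otherwise. Least squares Q-learning can miss it by a polynomial factor. We attain it with a refined method that knows neither $\epsilon$ nor $r$. Under a fixed distribution, the regret of the same method tends to zero even if the linear models are wrong.
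\end{abstract}

\section{Introduction}

A dynamic treatment regime (DTR) is a sequence of rules that turn a patient's accumulating record into treatment decisions \citep{murphy2003}. Much of this record has to be bought, in the form of laboratory panels, scans or genetic assays. \citet{chen2025} made the purchase part of the regime. Before each treatment, their balanced Q-learning (BQL) method selects a set of covariates from a menu, with the aim of maximizing the outcome net of all costs. Their regret bound is
\begin{equation}\label{eq:cz}
O_p\big(n^{-(1+r)/2}+\epsilon_n^{1+r}\big),
\end{equation}
where $r$ is a margin exponent and $\epsilon_n$ is the uniform distance between the true contrast functions and their least squares targets. \citet{zhou2026} have since studied a related sequential testing problem with incomplete records.

The bound \eqref{eq:cz} has two limitations. First, it does not vanish under a fixed nonlinear distribution, and nonlinearity is to be expected because the value of a test is an expected maximum. Second, it treats the dimension $d$ and the number $M$ of assessment options as constants; Chen and Zhang leave high-dimensional settings to future work. The two issues interact. If a contrast is uniformly within $\epsilon$ of \emph{some} linear function, its least squares target may still be wrong by $\sqrt d\,\epsilon$ on the patients whose decisions are closest.

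The sharpest general analyses that we know offer three rates, stated here for bounded $M$. Pointwise analysis of a plug-in rule \citep{audibert2007,hu2025} leads to $(\sqrt{d/n}+\sqrt d\,\epsilon)^{1+r}$. Mean square analysis \citep{qian2011,hu2025} leads to $(d/n+\epsilon^2)^{(1+r)/(2+r)}$. Direct maximization of the estimated value \citep{kitagawa2018,hu2024} leads to $\epsilon^{1+r}+(d/n)^{(1+r)/(2+r)}$, up to logarithms. We show that even the smallest of the three is not the optimal rate. For $r=1$, $d=n^{1/4}$ and $\epsilon=n^{-3/8}$, each of them equals $n^{-1/2}$, whereas the minimax regret is of order $n^{-3/5}$.

A neighboring literature studies the factor $\sqrt d$ itself. \citet{du2020} and \citet{lattimore2020} show that it cannot be avoided with few queries when a uniformly good action is required. \citet{zhang2023} compare it with a fixed action gap in online problems, and \citet{maran2026} relate the uniform error of least squares to a Lebesgue constant. These works do not determine the average regret under a margin condition.

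In this work, we determine how that regret depends jointly on $n$, $d$, $M$, $\epsilon$ and $r$. The factor $\sqrt d$ is unavoidable for small $\epsilon$, and it fades through an intermediate phase as $\epsilon$ or $n$ increases. The menu size costs only $\log M$ when the models are correct, but a power of $M$ when they are not. Our method adapts to $\epsilon$ and $r$, recovers the rate \eqref{eq:cz} in fixed dimension, and has no error floor under a fixed distribution.

\paragraph*{Organization} Section \ref{sec:form} sets up the problem. Section \ref{sec:method} identifies the optimal regime, which requires a correction to the earlier definition, and presents the algorithm. Section \ref{sec:theory} states the upper and lower bounds. Section \ref{sec:examples} works through examples, and Section \ref{sec:dis} describes what remains open. Proofs are in the supplementary material.

\section{Problem Formulation}\label{sec:form}

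We use the two-stage model of \citet{chen2025}.

\paragraph*{Notation} We write $I(\cdot)$ for an indicator, $\bI$ for an identity matrix, and $\|\cdot\|$ for the Euclidean or operator norm. Unless stated otherwise, $c,C,C_0,C_1$ denote positive constants that depend only on the quantities $\kappa$ and $r$ of Section \ref{sec:theory}. The values of $c$ and $C$ may change from line to line.

\paragraph*{Observed data} We observe independent copies of $(\bS_1,A_1,\bS_2,A_2,Y)$, with covariate vectors $\bS_1,\bS_2$, binary treatments $A_1,A_2$ and outcome $Y$. Put $\bar\bS_2=(\bS_1,\bS_2)$, and let $\bS_2(a_1)$ and $Y(a_1,a_2)$ be potential values. The sample consists of seven folds of size $n$; the factor seven affects only constants. The propensity scores are $g_1(a_1\mid\bS_1)$ and $g_2(a_2\mid\bar\bS_2,A_1)$. We write $\mu(\bar\bS_2,A_1,A_2)=E(Y\mid\bar\bS_2,A_1,A_2)$, and $K_a(\cdot\mid\bS_1)$ for the law of $\bS_2$ given $\bS_1$ and $A_1=a$.

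\paragraph*{Test data} At stage $k=1,2$, a new individual reveals a subvector $\bS_{l_k}$ of $\bS_k$ for free. The regime picks an index set $j_k$ from a finite menu $\cJ_k$, observes the subvector $\bS_{j_k}$ of $\bS_k$, and assigns a treatment $a_k$. Each choice may depend on everything collected so far, and on nothing else. We put $M=\max(2,|\cJ_1||\cJ_2|)$.

It is convenient to arrange the choices in a tree. Its \emph{decision nodes} are the root $o$ and the tuples $(j_1)$, $(j_1,a_1)$ and $(j_1,a_1,j_2)$. Its \emph{leaves} are the tuples $\ell=(j_1,a_1,j_2,a_2)$. At each decision node $v$, a regime $\pi$ selects a child as a function of the covariates $H_v$ collected on the way to $v$. The parent of a node $w$ is $w^-$, and $w<v$ means that $w$ is a proper descendant of $v$. Ties are broken in a fixed order.

\paragraph*{The utility and cost} Each leaf has a known total cost $\cost_\ell$, the sum of its two assessment costs and two treatment costs. The profit $V(\pi)$ is the expectation of $Y(a_1,a_2)-\cost_\ell$ at the leaf reached by $\pi$. The regret is $R(\pi)=\sup_{\pi'}V(\pi')-V(\pi)$, where the supremum runs over all regimes.

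\begin{assumption}[Identification conditions]\label{a:id}
We have $\bS_2=\bS_2(A_1)$, $Y=Y(A_1,A_2)$ and $g_1,g_2>0$. For every $a=(a_1,a_2)$, $A_1\ind\{\bS_2(a_1),Y(a)\}\mid\bS_1$ and $A_2\ind Y(a)\mid(\bar\bS_2,A_1=a_1)$.
\end{assumption}

\section{Refined Balanced Q-learning}\label{sec:method}

\subsection{The Optimal Regime}

Let $\omega=(\bS_1,\bS_2^0,\bS_2^1)$, where $\bS_2^0$ and $\bS_2^1$ are conditionally independent given $\bS_1$ and $\bS_2^a\sim K_a(\cdot\mid\bS_1)$. Write $P_*$, $E_*$ and $\|\cdot\|_*$ for the law, expectation and $L_2$ norm associated with $\omega$. At a node whose first treatment is $a_1$, the second-stage covariates are read from $\bS_2^{a_1}$. Every history $H_v$ is then a function of $\omega$, and so is the payoff $U_\ell=\mu(\bS_1,\bS_2^{a_1},a_1,a_2)-\cost_\ell$ of a leaf. Let $U_v^\pi$ be the payoff of the leaf reached by following $\pi$ from $v$.

Working upward from the leaves, define for each child $w$ of $v$
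\[
Q_w=E_*(U_w^{\pi^*}\mid H_v),
\]
and let $\pi^*$ choose at $v$ a child with the largest $Q_w$. The \emph{loss} of a choice at $v$ is the largest Q-value there minus the Q-value chosen. Let $\Lambda_v^\pi\ge0$ be the sum of the losses along the path of $\pi$ from $v$, with $\Lambda_\ell^\pi=0$ at a leaf. The next result is the usual dynamic programming identity.

\begin{theorem}\label{thm:opt}
Under Assumption \ref{a:id}, and for integrable payoffs, $V(\pi)=E_*U_o^\pi$ and $E_*(U_v^{\pi^*}-U_v^\pi\mid H_v)=E_*(\Lambda_v^\pi\mid H_v)$ for every regime $\pi$ and decision node $v$. Hence $\pi^*$ is optimal and $R(\pi)=E_*\Lambda_o^\pi$.
\end{theorem}

It matters that unassessed covariates are averaged under $P_*$. The nested regressions in Algorithm 1 of \citet{chen2025} average them under the observed law, pooled over $A_1$, and the regime defined in that way need not be optimal. For example, suppose that there are no first-stage covariates, both treatments are fair coin flips, and $Y(a_1,a_2)=a_2S_2(a_1)$. Let $S_2(0),S_2(1)\in\{-1,1\}$ have means $-3/4$ and $1/2$. Measuring $S_2$ costs $1$ and treatment is free, so measuring never pays. The pooled second-stage contrast is $ES_2=-1/8$, so the pooled regime sets $a_2=0$ and earns $0$. Treating twice without measuring earns $1/2$. All regrets below are relative to $\pi^*$.

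Fix a reference child at each decision node. Let $w^\circ$ be the reference child of $w^-$, and define the contrast $\Delta_w=Q_w-Q_{w^\circ}$. Each decision node has a known feature vector $x_v=x_v(H_v)$ of dimension at most $d$, for instance an intercept and the collected covariates. Put $\Sigma_v=E_*(x_vx_v^\top)$. The \emph{linear regime} with coefficients $(\vartheta_w)$ chooses at $v$ the child that maximizes $x_v^\top\vartheta_w$.

\subsection{Algorithm}

We first construct doubly robust scores in the manner of \citet{bang2005}. Let $\hat g_1,\hat g_2,\hat\mu,\hat K_a$ be nuisance estimates from a separate sample, on which we condition throughout. Define
\[
\eta_{a_1}=\frac{I(A_1=a_1)}{\hat g_1(a_1\mid\bS_1)},\qquad
\eta_{a_1a_2}=\frac{\eta_{a_1}I(A_2=a_2)}{\hat g_2(a_2\mid\bar\bS_2,a_1)},
\]
and, for a function $f$ of $(\bs_1,\bs_2)$,
\[
T_a(f)=\eta_af(\bar\bS_2)+(1-\eta_a)\int f(\bS_1,\bs_2)\,\hat K_a(d\bs_2\mid\bS_1).
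\]
At a second-stage node $v$ with first treatment $a_1$, let $T_v=T_{a_1}$. At a first-stage node, where the functions involved depend only on $\bs_1$, let $T_v(f)=f(\bS_1)$. For a family $f=(f_\ell)$ indexed by the leaves $\ell=(j_1,a_1,j_2,a_2)$, put $\hat\mu_\ell=\hat\mu(\cdot,a_1,a_2)$ and
\[
\psi(f)=\sum_\ell\Big[T_{a_1}\{f_\ell\,(\hat\mu_\ell-\cost_\ell)\}+\eta_{a_1a_2}f_\ell(\bar\bS_2)\{Y-\hat\mu_\ell(\bar\bS_2)\}\Big].
\]
These maps act entrywise on vectors and matrices. When $f_\ell$ is viewed as a function of $\omega$, it is evaluated at $(\bS_1,\bS_2^{a_1})$.

Let $I^\pi_{v\ell}(\bs_1,\bs_2)$ indicate that $\pi$, started at $v$ with these covariates, ends at $\ell$, and let $I_v^\pi=(I^\pi_{v\ell})_\ell$. Writing $\mathbb P_k$ for the average over fold $k$, we estimate the profit by $\hat V_k(\pi)=\mathbb P_k\psi(I_o^\pi)$. Let $\hat D_k(\pi,\pi')$ be the fraction of fold $k$ for which $I^\pi_{o\ell}(\bar\bS_2)\ne I^{\pi'}_{o\ell}(\bar\bS_2)$ at some leaf $\ell$ whose first treatment equals $A_1$.

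The algorithm also takes a countable library $\Pi$ of regimes, with positive weights $\nu(\pi)$ that sum to one. The library plays no part in the minimax rate and is used only to remove the error floor. One choice is the \emph{rectangle library}, whose rules are constant on each of finitely many disjoint rational rectangles and on the complement of their union.

\begin{algorithm}[ht]
\caption{Refined balanced Q-learning}\label{alg}
\begin{algorithmic}[1]
\Require Seven folds, the costs, nuisance estimates, a library $(\Pi,\nu)$, and a threshold $\lambda\ge1$.
\State \emph{Pilot.} For $k=1,\dots,4$, take the decision nodes $v$ at distance $k$ from the leaves. For each child $w$ of $v$, compute
\[
\hat\Sigma_v=\mathbb P_kT_v(x_vx_v^\top),\qquad
\hat\theta_w=\hat\Sigma_v^{-1}\,\mathbb P_k\psi\{x_v(I_w^{\hat\pi_0}-I_{w^\circ}^{\hat\pi_0})\}.
\]
Here $\hat\pi_0$ is the linear regime with coefficients $(\hat\theta_w)$, which is already defined below $v$. Read $\hat\Sigma_v^{-1}$ as $\bI$ if $\hat\Sigma_v$ is not positive definite.
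\State \emph{Refinement.} For each $s\in\cS=\{2^{-k}:k=0,\dots,\lfloor\log_2n\rfloor\}$, let $\nu_s$ be the equal mixture of $\nu$ and the law of the linear regime with independent coefficients
\[
\vartheta_w\sim\mathcal N\big(\hat\theta_w,\ s^2\hat\Sigma_{w^-}^{-1}/(d\log M)\big).
\]
Draw one regime $\pi_s$ from $\hat\nu_s(d\pi)\propto\exp\{ns\hat V_5(\pi)\}\,\nu_s(d\pi)$.
\State \emph{Choice of scale.} Let $\tilde\pi=\pi_{\hat s}$, where $\hat s=\arg\min_{t\in\cS}\max_{s\in\cS}\Gamma(t,s)$ and
\[
\Gamma(t,s)=\hat V_6(\pi_s)-\hat V_6(\pi_t)+(t-s)\hat D_6(\pi_t,\pi_s)+\frac1{nt}-\frac1{ns}.
\]
\State \emph{Safeguard.} Return $\hat\pi=\tilde\pi$ if $\hat V_7(\tilde\pi)-\hat V_7(\hat\pi_0)>\{\lambda\hat D_7(\tilde\pi,\hat\pi_0)/n\}^{1/2}+\lambda/n$, and $\hat\pi=\hat\pi_0$ otherwise.
\end{algorithmic}
\end{algorithm}

The idea of Algorithm \ref{alg} is to split the error of the pilot into two parts. The noise is of order $\sqrt{d/n}$ at each fixed covariate value and can be left alone. The bias has root mean square of order $\epsilon$ for bounded $M$, but it may be $\sqrt d$ times larger at rare covariate values. Shifting the Gaussian prior so as to cancel only the bias costs a relative entropy of order $\epsilon^2dM\log M/s^2$. This can be far below the number $dM$ of coefficients.

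The individual tools have precedents. Step 2 is a Gibbs posterior \citep{catoni2007}, used for treatment choice by \citet{kitagawa2022}, with a prior centered at a preliminary fit as in \citet{ambroladze2006}. Step 3 selects by pairwise tests in the spirit of \citet{birge2006}. Step 4 is a safe improvement test in the spirit of \citet{thomas2015}.

\section{Theoretical Results}\label{sec:theory}

The \emph{gap} at a decision node is its largest Q-value minus its second largest, and is infinite if the node has one child. Let $G_v$ be the smallest gap along the path of $\pi^*$ from $v$. Fix constants $\kappa\ge1$ and $r>0$, and let $\epsilon\in[0,1]$.

\begin{assumption}[Boundedness]\label{a:bd}
Almost surely, $g_1,g_2\ge1/\kappa$ and $E\{\exp(Y^2/\kappa^2)\mid\bar\bS_2,A_1,A_2\}\le2$. All costs satisfy $|\cost_\ell|\le\kappa$. Each $\Sigma_v$ is invertible, and $x_v^\top\Sigma_v^{-1}x_v\le\kappa d$ almost surely under $P_*$.
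\end{assumption}

\begin{assumption}[Nuisance estimation errors]\label{a:nuis}
We have $\hat g_1,\hat g_2\in[1/\kappa,1]$ and $|\hat\mu|\le\kappa$. The kernel $\hat K_a$ has total mass at most one and a density $\hat k_a\le\kappa$ with respect to $K_a$. For each $(a_1,a_2)$, with the covariates set to $(\bS_1,\bS_2^{a_1})$,
\[
\|(\hat g_1-g_1)(\hat k_{a_1}-1)\|_*+\big\|(|\hat g_1-g_1|+|\hat g_2-g_2|)(\hat\mu-\mu)\big\|_*\le\kappa n^{-1/2}.
\]
\end{assumption}

\begin{assumption}[Margin condition]\label{a:margin}
For every decision node $v$ and every $t\ge\epsilon$, $P_*(G_v\le t)\le(\kappa t)^r$.
\end{assumption}

\begin{assumption}[Model misspecification error]\label{a:mis}
For every $w\ne o$, there is a vector $\theta_w$ such that $|\Delta_w-x_{w^-}^\top\theta_w|\le\epsilon$ almost surely under $P_*$.
\end{assumption}

Assumptions \ref{a:margin} and \ref{a:mis} relax their counterparts in \citet{chen2025}. The vector $\theta_w$ is arbitrary and need not be a least squares target. Only the two best choices at a node must be separated, and any $r>0$ is allowed. For fixed $M$, a pairwise margin condition on the linear scores implies Assumption \ref{a:margin} by a union bound, since a true gap of at most $t$, for $t\ge\epsilon$, forces two scores to lie within $3t$ of each other.

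In the other direction, we require strict overlap and a sub-Gaussian outcome. Assumption \ref{a:nuis} also bounds norms of products, where they bound products of norms. In a sequentially randomized trial it holds with the known propensity scores, $\hat K_a=0$ and $\hat\mu=0$. With observational data, errors of order $n^{-1/4}$ in $L_4$ suffice. The bound on $x_v^\top\Sigma_v^{-1}x_v$ holds whenever the coordinates of $x_v$ are bounded and the eigenvalues of $\Sigma_v$ are bounded away from zero.

Define
\[
\delta_0=\sqrt{\frac{d\log M}{n}},\qquad
\alpha=\min\Big\{\sqrt d\,\epsilon,\ \Big(\frac{\epsilon^2dM\log M}{n}\Big)^{1/(4+r)}\Big\},\qquad
\delta_*=\delta_0+\epsilon+\alpha.
\]
We impose two conditions, in which $C_0\ge1$ is a sufficiently large constant:
\begin{gather}
n\ge C_0\,d^{\max(2,\,1+2/r)}\log(dM),\label{eq:n1}\\
\epsilon\le d^{-1/2-1/r}\quad\text{or}\quad n\ge d^{1+2/r}M\log M.\label{eq:n2}
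\end{gather}
For bounded $M$, \eqref{eq:n2} follows from \eqref{eq:n1} after enlarging $C_0$. For small $\epsilon$, the menu may be exponentially large.

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions \ref{a:id}--\ref{a:mis}, \eqref{eq:n1} and \eqref{eq:n2} hold. There is an event $\mathcal E$ of probability at least $1-Ce^{-c\lambda}$ such that
\[
E\{R(\hat\pi)I(\mathcal E)\}\le C\lambda\,\delta_*^{1+r}.
\]
Moreover, either $ER(\hat\pi_0)\le C\delta_*^{1+r}$ or $ER(\hat\pi)\le C\lambda\delta_*^{1+r}$, and a valid alternative can be chosen from $(n,d,M,\epsilon,r)$ alone.
\end{theorem}

By Markov's inequality, a constant threshold $\lambda$ thus gives regret of order $\delta_*^{1+r}$ at any prescribed confidence level. No logarithmic factor is paid for not knowing $\epsilon$ and $r$. The second statement bounds the minimax expected regret. The exponent $1/(4+r)$ agrees with the classification rate of \citet{audibert2007} for classes whose entropy at scale $s$ is of order $s^{-2}$. The next theorem shows that it is the correct exponent for the present finite-dimensional models.

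\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge4$, $M\ge2$, $\kappa\ge64$, $\epsilon\in[0,1]$ and $n\ge d^{1+2/r}\log M$. There are menus with $|\cJ_1||\cJ_2|=M$ and costs for which every procedure $\check\pi$ based on $7n$ observations satisfies
\[
\sup_P\,E_PR(\check\pi)\ge c\,\min\Big\{1,\ \delta_0+\epsilon+\frac{\alpha}{\sqrt{\log M}}\Big\}^{1+r}.
\]
The features are an intercept and the collected covariates. The supremum is over laws satisfying Assumptions \ref{a:id}--\ref{a:mis} with known propensity scores equal to $1/2$.
\end{theorem}

Under \eqref{eq:n1} and \eqref{eq:n2}, the minimax regret for the hardest menus of size $M$ is therefore of exact order $\min(1,\delta_*)^{1+r}$ when $M$ is bounded. The same holds for all $M$ when $\alpha\le C(\delta_0+\epsilon)$, and in particular when $\epsilon=0$. In the remaining cases, the two bounds differ by at most a factor $C(\log M)^{(1+r)/2}$.

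The term $\epsilon^{1+r}$ in the lower bound comes from distributions that change with $n$. For a fixed distribution, the same algorithm removes it.

\begin{theorem}[Fixed dimension and fixed distribution]\label{thm:floor}
Let Assumptions \ref{a:id}--\ref{a:nuis} hold.

(a) Suppose that $d$ and $M$ are fixed, Assumptions \ref{a:margin}--\ref{a:mis} hold with $\epsilon=\epsilon_n$, and $\lambda\to\infty$. Then $R(\hat\pi)=O_p(n^{-(1+r)/2}+\epsilon_n^{1+r})$.

(b) Suppose only that $P_*(G_o\le t)\le(\kappa t)^r$ for all $t>0$ and some $r\ge0$, which is no restriction when $r=0$. Then
\[
ER(\hat\pi)\le C\inf_{\pi\in\Pi}\bigg[R(\pi)+\Big\{\frac{\lambda+\log(1/\nu(\pi))}{n}\Big\}^{(1+r)/(2+r)}\bigg].
\]
In particular, with the rectangle library and $\lambda=o(n)$, $ER(\hat\pi)\to0$ for every fixed distribution.
\end{theorem}

The single choice $\lambda=\log(en)$ serves both parts.

\section{Examples}\label{sec:examples}

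\subsection{The four phases and the size of the menu}

Table \ref{tab} spells out the rate for bounded $M$. In the second phase, no method avoids the factor $\sqrt d$. In the third it can be partly removed, and in the fourth it disappears.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Misspecification error & Minimax regret\\
\midrule
$\epsilon\le n^{-1/2}$ & $(d/n)^{(1+r)/2}$\\
$n^{-1/2}\le\epsilon\le d^{-1/2}n^{-1/(2+r)}$ & $(d\epsilon^2)^{(1+r)/2}$\\
$d^{-1/2}n^{-1/(2+r)}\le\epsilon\le(d/n)^{1/(2+r)}$ & $(d\epsilon^2/n)^{(1+r)/(4+r)}$\\
$(d/n)^{1/(2+r)}\le\epsilon\le1$ & $\epsilon^{1+r}$\\
\bottomrule
\end{tabular}
\caption{Order of the minimax regret for bounded $M$, under \eqref{eq:n1}.}\label{tab}
\end{table}

To see the effect of the menu, take $r=1$, $d=n^{1/4}$ and $M\asymp n^b$ for a fixed $b\ge0$, and ignore logarithms. If $\epsilon=0$, the minimax regret is $n^{-3/4}$ for every $b$. If $\epsilon=n^{-3/8}$, it is $n^{-(3-2b)/5}$ for $b\le1/4$ and $n^{-1/2}$ for larger $b$. A misspecification error as small as $\sqrt{d/n}$ is thus enough to make a large menu polynomially costly.

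\subsection{Least squares is not optimal}

The next result shows that the pilot alone does not attain the optimal rate.

\begin{proposition}\label{prop:ls}
Let $M=2$, $d\ge4$, $\kappa\ge64$ and $0<\epsilon\le d^{-1/2-1/r}$. There is a randomized trial satisfying Assumptions \ref{a:id}--\ref{a:mis} with the following properties.

(a) Any regime whose first assessment follows the population least squares projection of the true contrast has regret at least $c(\sqrt d\,\epsilon)^{1+r}$.

(b) If \eqref{eq:n1} holds and $\epsilon\ge C_1n^{-1/2}$, then $ER(\hat\pi_0)\ge c(\sqrt d\,\epsilon)^{1+r}$.
\end{proposition}

The projection in (a) is what the final regression of BQL targets when all later quantities are known. As $n\to\infty$, least squares therefore loses a factor $d^{(1+r)/2}$ relative to the minimax regret. For $r=1$, $d=n^{1/4}$ and $\epsilon=n^{-3/8}$, the pilot has worst-case regret of order $n^{-1/2}$, while Algorithm \ref{alg} attains $n^{-3/5}$.

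\section{Discussion}\label{sec:dis}

We have found the minimax regret of cost-aware DTRs with approximately linear contrasts, together with an adaptive method that attains it. The guarantee is statistical. We do not know how to sample in Step 2 in polynomial time, and the algorithm enumerates the menu. Other open problems are to close the gap in powers of $\log M$, to find the rate when \eqref{eq:n1} or \eqref{eq:n2} fails, and to track the dependence on the number of stages.

\section*{Supplementary Material}

Section \ref{sec:aux} proves Theorem \ref{thm:opt} and auxiliary lemmas. Sections \ref{sec:up} and \ref{sec:low} prove the upper and lower bounds.

\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\textbf{SUPPLEMENTARY MATERIAL}\end{center}

\section{Identification and auxiliary lemmas}\label{sec:aux}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Let $f$ be bounded. Condition on $\bS_1$ and use first-stage ignorability and consistency. Then condition on $\bar\bS_2$ and use second-stage ignorability and consistency. This gives
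\[
E\{f(\bS_1,\bS_2(a_1))Y(a_1,a_2)\}=E_*\{f(\bS_1,\bS_2^{a_1})\mu(\bS_1,\bS_2^{a_1},a_1,a_2)\},
\]
and also shows that $(\bS_1,\bS_2(a_1))$ has the law of $(\bS_1,\bS_2^{a_1})$. Taking $f=I^\pi_{o\ell}$, subtracting the costs and summing over $\ell$ yields $V(\pi)=E_*U_o^\pi$.

The second identity follows by induction from the leaves. On the $H_v$-measurable event that $\pi$ chooses $w$,
\[
E_*(U_v^{\pi^*}-U_v^\pi\mid H_v)=\Big(\max_{w'}Q_{w'}-Q_w\Big)+E_*(U_w^{\pi^*}-U_w^\pi\mid H_v),
\]
where the maximum is over the children of $v$. The last term is zero if $w$ is a leaf. Otherwise $H_w$ contains $H_v$, and the term equals $E_*(\Lambda_w^\pi\mid H_v)$ by the induction hypothesis and the tower property.
\end{proof}

In the rest of this section and in Section \ref{sec:up}, Assumptions \ref{a:id}--\ref{a:nuis} are in force. Jensen's inequality gives $|\mu|\le\kappa$, so payoffs, contrasts and regrets are bounded by $C$.

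Let $F(t)=P_*(G_o\le t)$, and let $D(\pi,\pi')$ be the $P_*$-probability that $\pi$ and $\pi'$ reach different leaves. If $\pi$ leaves the path of $\pi^*$, its first deviation loses at least $G_o$. Markov's inequality and the triangle inequality for $D$ therefore give, for all $t>0$,
\begin{equation}\label{eq:D}
D(\pi,\pi^*)\le\frac{R(\pi)}t+F(t),\qquad
D(\pi,\pi')\le\frac{R(\pi)+R(\pi')}{t}+2F(t).
\end{equation}
For a linear regime $\pi$ with coefficients $(\vartheta_w)$, put $e_v=\max_{w<v}|x_{w^-}^\top\vartheta_w-\Delta_w|$. Each of the at most four losses on its path from $v$ is at most $2e_v$. If $G_v>2e_v$, that path is the optimal one. Hence
\begin{equation}\label{eq:path}
\Lambda_v^\pi\le8e_v\,I(G_v\le2e_v).
\end{equation}

For a family $f=(f_\ell)$, write $|f|=\sum_\ell|f_\ell|$, a function of $\omega$. Let $\|f\|_*$ and $\|f\|_\infty$ be the $L_2$ and $L_\infty$ norms of $|f|$ under $P_*$.

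\begin{lemma}\label{lem:score}
There is a function $b(\omega)\ge0$ with $\|b\|_*\le Cn^{-1/2}$ such that every fixed bounded family $f$ satisfies:
\begin{enumerate}
\item[(a)] $|E\psi(f)-E_*\sum_\ell f_\ell U_\ell|\le E_*(b|f|)$;
\item[(b)] $\log Ee^{t\psi(f)}\le tE\psi(f)+Ct^2\|f\|_*^2$ whenever $|t|\le1$ and $\|f\|_\infty\le2$;
\item[(c)] for $y>0$, $|\mathbb P_k\psi(f)-E\psi(f)|\le C(\|f\|_*\sqrt{y/n}+\|f\|_\infty y/n)$ with probability at least $1-2e^{-y}$.
\end{enumerate}
The same statements hold for $T_v(f)$ and a single function $f$, with $E_*f$ in place of $E_*\sum_\ell f_\ell U_\ell$.
\end{lemma}

\begin{proof}
Put $\varrho_k=g_k/\hat g_k$ and $b_a=(\varrho_1-1)(1-\hat k_a)$. Conditioning on $\bS_1$ gives
\[
ET_a(f)=E_*[f\{\varrho_1+(1-\varrho_1)\hat k_a\}]=E_*\{f(1+b_a)\}.
\]
Also $E[\eta_{a_1a_2}f_\ell\,(Y-\hat\mu_\ell)]=E_*\{\varrho_1\varrho_2f_\ell\,(\mu-\hat\mu)\}$. The $\ell$th term of $\psi(f)$ thus has mean
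\[
E_*\big[f_\ell\{U_\ell+b_{a_1}(\hat\mu-\cost_\ell)+(\varrho_1\varrho_2-1)(\mu-\hat\mu)\}\big].
\]
Part (a) follows with $b=\sum_{a_1,a_2}\{2\kappa|b_{a_1}|+|\varrho_1\varrho_2-1||\mu-\hat\mu|\}$, whose norm is bounded by Assumption \ref{a:nuis}.

For (b), let $h_a$ be the sum of $|f_\ell|$ over the leaves with first treatment $a$, and put
\[
B=\sum_{a=0}^1\Big\{I(A_1=a)h_a(\bar\bS_2)+\int h_a(\bS_1,\bs_2)\hat K_a(d\bs_2\mid\bS_1)\Big\}.
\]
Then $B$ is a function of $(\bar\bS_2,A_1)$ with $B\le6$ and $EB^2\le C\|f\|_*^2$, and $|\psi(f)|\le C(1+|Y|)B$. The conditional sub-Gaussian bound gives $E\{\psi(f)^2e^{|\psi(f)|}\}\le C\|f\|_*^2$. Now use $e^x\le1+x+x^2e^{|x|}/2$. Part (c) is Chernoff's bound applied to $f/\|f\|_\infty$. The proofs for $T_v$ are the same, without the factor $1+|Y|$.
\end{proof}

\begin{lemma}\label{lem:pair}
Fix regimes $\pi,\pi'$ and a fold $k$. Write $D=D(\pi,\pi')$, $\hat D=\hat D_k(\pi,\pi')$, and let $\mathrm{err}$ be the error of $\hat V_k(\pi)-\hat V_k(\pi')$ as an estimate of $V(\pi)-V(\pi')$. There is a random variable $\Xi\ge1$ with $P(\Xi>y)\le Ce^{-cy}$ such that, for all $t\in(0,1]$,
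\[
|\mathrm{err}|\le\sqrt{\frac{\Xi\hat D}{n}}+\frac\Xi n\le\frac{t\hat D}2+\frac{2\Xi}{nt},\qquad
\hat D\le2D+\frac\Xi n.
\]
\end{lemma}

\begin{proof}
The family $f=I_o^\pi-I_o^{\pi'}$ has $\|f\|_\infty\le2$ and $\|f\|_*^2=4D$. The variable $n\hat D$ is binomial, and
\[
E\hat D=E_*\sum_ag_1(a\mid\bS_1)\,I(f_\ell\ne0\text{ for some $\ell$ with first treatment $a$})\in[D/\kappa,D].
\]
Let $y\ge1$. By Lemma \ref{lem:score}(a,c) and Bernstein's inequality, with probability at least $1-4e^{-y}$,
\[
|\mathrm{err}|\le C(\sqrt{yD/n}+y/n),\qquad|\hat D-E\hat D|\le E\hat D/2+Cy/n.
\]
On this event $D\le2\kappa\hat D+Cy/n$, so the first and last inequalities of the lemma hold with $\Xi=Cy$. Define $\Xi$ as the smallest number in $[1,\infty)$ for which both hold. The middle inequality follows from the arithmetic--geometric mean inequality.
\end{proof}

\section{Proof of the upper bounds}\label{sec:up}

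\subsection{The refinement}

We regard $\nu_s$ as a law on the disjoint union of $\Pi$ and the coefficient space.

\begin{lemma}\label{lem:oracle}
(a) With probability at least $1-Ce^{-c\lambda}$, $R(\hat\pi)\le R(\hat\pi_0)$.

(b) For every $s\in\cS$ and every law $\rho$ on the same space that depends only on folds 1--4,
\[
ER(\hat\pi)\le C\,E\Big[\int R\,d\rho+sF(Cs)+\frac{\lambda+\KL(\rho,\nu_s)}{ns}\Big].
\]
\end{lemma}

\begin{proof}
Write $R_t=R(\pi_t)$ for $t\in\cS$.

\smallskip\noindent\textbf{Step 1: One scale.} Condition on folds 1--4. For observation $i$ of fold 5, let $X_i(\pi)$ be the value of $\psi(I_o^\pi-I_o^{\pi^*})$. Put $D=D(\pi,\pi^*)$. By Lemma \ref{lem:score}(a,b) and $\sqrt{D/n}\le sD+1/(ns)$, both
\[
|EX_i(\pi)+R(\pi)|\qquad\text{and}\qquad s^{-1}\log Ee^{sX_i(\pi)}+R(\pi)
\]
are at most $C_1sD+C_1/(ns)$. By \eqref{eq:D} with $t=2C_1s$, this is at most $R(\pi)/2+B$, where $B=C_1sF(2C_1s)+C_1/(ns)$. Hence $h(\pi)=s\sum_iX_i(\pi)$ satisfies
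\begin{equation}\label{eq:h}
Ee^{h(\pi)+nsR(\pi)/2}\le e^{nsB},\qquad Eh(\pi)\ge-ns\{3R(\pi)/2+B\}.
\end{equation}
For bounded $h$, the Gibbs variational formula states that $\log\int e^hd\nu_s=\max_\rho\{\int h\,d\rho-\KL(\rho,\nu_s)\}$, with the maximum attained at the law proportional to $e^h\nu_s$. For the present $h$, that law is $\hat\nu_s$. Applying the formula to $h+nsR/2$ and then to $h$,
\begin{align*}
\log\int e^{h+nsR/2}d\nu_s&\ge\frac{ns}2\int R\,d\hat\nu_s+\int h\,d\hat\nu_s-\KL(\hat\nu_s,\nu_s)\\
&\ge\frac{ns}2\int R\,d\hat\nu_s+\int h\,d\rho-\KL(\rho,\nu_s).
\end{align*}
Take expectations, and use Jensen's inequality and \eqref{eq:h}. Conditionally on folds 1--4, we obtain
\begin{equation}\label{eq:gibbs}
ER_s\le3\int R\,d\rho+4B+\frac{2\KL(\rho,\nu_s)}{ns}.
\end{equation}

\noindent\textbf{Step 2: The choice of scale.} Condition on all the candidates $\pi_t$. Let $\Xi_t$ be the variable of Lemma \ref{lem:pair} for $(\pi_t,\pi_s)$ on fold 6. If $t\ge2s$, then $t-s\ge t/2$, and the lemma with parameter $t$ gives
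\[
\Gamma(t,s)\ge R_t-R_s-\frac{2\Xi_t}{nt}-\frac1{ns}.
\]
If $t\le s/2$, the lemma with parameter $s$, followed by \eqref{eq:D} at $6s$, gives
\begin{align*}
\Gamma(t,s)&\ge R_t-R_s-3sD(\pi_t,\pi_s)-\frac{4\Xi_t}{ns}+\frac1{2nt}\\
&\ge\frac{R_t}2-\frac{3R_s}2-6sF(6s)-\frac{4\Xi_t-s/(2t)}{ns}.
\end{align*}
Since $\Gamma(s,s)=0$, we have $\Gamma(t,s)\ge R_t/2-Z$ for every $t\in\cS$, where
\[
Z=\frac{3R_s}2+6sF(6s)+\frac1{ns}\Big\{1+\sum_{t>s}\frac{2s\,\Xi_t}t+\sum_{t<s}\Big(4\Xi_t-\frac s{2t}\Big)_+\Big\}.
\]
The scales are dyadic and each $\Xi_t$ has an exponential tail, so the term in braces has expectation at most $C$. By the definition of $\hat s$ and the antisymmetry of $\Gamma$,
\[
R(\tilde\pi)/2-Z\le\Gamma(\hat s,s)\le\max_t\Gamma(s,t)=\max_t\{-\Gamma(t,s)\}\le Z.
\]
Therefore
\begin{equation}\label{eq:select}
ER(\tilde\pi)\le6ER_s+24sF(6s)+C/(ns).
\end{equation}

\noindent\textbf{Step 3: The safeguard.} Condition on $\tilde\pi$ and $\hat\pi_0$, and let $\Xi$ be their variable from Lemma \ref{lem:pair} on fold 7. If $\Xi\le\lambda$ and the test in Step 4 of the algorithm succeeds, then $V(\tilde\pi)>V(\hat\pi_0)$. This proves (a). Whatever the value of $\Xi$, if the test fails then
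\[
R(\hat\pi_0)-R(\tilde\pi)\le s\hat D_7(\tilde\pi,\hat\pi_0)+\frac{2(\lambda+\Xi)}{ns}\le2sD(\tilde\pi,\hat\pi_0)+\frac{3(\lambda+\Xi)}{ns}.
\]
Apply \eqref{eq:D} at $6s$ and rearrange. For either result of the test,
\[
R(\hat\pi)\le2R(\tilde\pi)+6sF(6s)+5(\lambda+\Xi)/(ns).
\]
Together with \eqref{eq:gibbs} and \eqref{eq:select}, this proves (b).
\end{proof}

\subsection{The pilot}

In this subsection, Assumptions \ref{a:id}--\ref{a:mis} and \eqref{eq:n1} hold. We use coordinates in which $\Sigma_v=\bI$ for every $v$, so that $\|x_v\|^2\le\kappa d$. Let $\cG$ be the event that $\|\hat\Sigma_v-\bI\|\le1/2$ for all $v$. On $\cG$, the formulas of Algorithm \ref{alg} keep their form in these coordinates. Write $\Lambda_v=\Lambda_v^{\hat\pi_0}$ and
\[
\bar\epsilon=\epsilon+\sqrt{\log M/n},\qquad\delta_1=\sqrt d\,\bar\epsilon=\delta_0+\sqrt d\,\epsilon.
\]
Condition \eqref{eq:n1} implies $d\delta_0^r\le1$.

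For a random variable $X$, write $X=\cO(\delta)$ if, for each $k\ge2$,
\[
[E\{|X|^qI(\cG)\}]^{1/q}\le C(k)\,\delta\qquad\text{at }q=k\log(eM),
\]
where $C(k)$ depends only on $k$, $\kappa$ and $r$. By the Minkowski and H\"older inequalities, this notation respects sums, products and fixed positive powers. The tree has at most $10M$ nodes and $(10M)^{1/q}\le C$. Thus a maximum over nodes of variables that are uniformly $\cO(\delta)$ is again $\cO(\delta)$.

The next lemma is a moment version of the margin argument of \citet{audibert2007} and \citet{hu2025}.

\begin{lemma}\label{lem:margin}
Let $\delta>0$ with $\delta\ge\epsilon$. Let $e(\omega)\ge0$ be a random function with $e(\omega)=\cO(\delta)$, uniformly over $P_*$-almost all $\omega$. Then $E_*\{e^jI(G_v\le4e)\}=\cO(\delta^{j+r})$ for $j=1,2$.
\end{lemma}

\begin{proof}
We have $e^jI(G_v\le4e)\le\min\{e^j,e^j(4e/G_v)^{2r}\}$. For fixed $\omega$, the left side is therefore $\cO(\delta^j\min\{1,(\delta/G_v)^{2r}\})$. The claim follows from Minkowski's integral inequality and
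\[
E_*\min\{1,(\delta/G_v)^{2r}\}\le\int_0^1P_*(G_v\le\delta y^{-1/(2r)})\,dy\le2(\kappa\delta)^r.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:exp}
We have $P(\cG^c)\le Ce^{-c\sqrt n}$. On $\cG$, we can write $\hat\theta_w=\theta_w+z_w+u_w$, where $x^\top z_w=\cO(\delta_0)$ for every fixed $x$ with $\|x\|^2\le\kappa d$, and
\begin{equation}\label{eq:u}
\|u_w\|\le2\|\Lambda_w\|_*+2\|\Lambda_{w^\circ}\|_*+\cO(\bar\epsilon).
\end{equation}
\end{lemma}

\begin{proof}
We use the matrix Bernstein inequality \citep[Theorem 1.4]{tropp2012}. It states that if $X_i$ are independent centered symmetric matrices of order at most $d$, with $\|X_i\|\le B$ and $\|\sum_iEX_i^2\|\le\sigma^2$, then
\[
P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2d\exp\{-t^2/(2\sigma^2+2Bt/3)\}.
\]
At a second-stage node with first treatment $a$, the matrix $T_v(x_vx_v^\top)$ is a combination, with bounded coefficients, of $W=I(A_1=a)x_vx_v^\top$ and $W'=\int x_vx_v^\top d\hat K_a$. Both are positive semidefinite, with norm at most $\kappa d$ and mean at most $\kappa\bI$. Hence $\|T_v(x_vx_v^\top)\|\le Cd$ and
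\[
E\{T_v(x_vx_v^\top)^2\}\preceq Cd\,E(W+W')\preceq Cd\,\bI.
\]
The same bounds hold at first-stage nodes. By Lemma \ref{lem:score}(a), $\|E\hat\Sigma_v-\bI\|\le\sqrt{\kappa d}\,\|b\|_*\le C\sqrt{d/n}$. It follows that
\begin{equation}\label{eq:gram}
\|\hat\Sigma_v-\bI\|=\cO\big(\sqrt{d\log(dM)/n}\big),\qquad P(\cG^c)\le20Md\,e^{-cn/d}\le Ce^{-c\sqrt n},
\end{equation}
where we used \eqref{eq:n1} with $C_0$ large.

Let $v=w^-$ be fitted on fold $k$. Condition on the earlier folds, which determine $\hat\pi_0$ below $v$. Decompose
\[
\mathbb P_k\psi\{x_v(I_w^{\hat\pi_0}-I_{w^\circ}^{\hat\pi_0})\}-\hat\Sigma_v\theta_w=\beta_w+z_w,
\]
where $\beta_w$ is the conditional mean. For a unit vector $\zeta$, we have $\|\zeta^\top x_v\|_*=1$, $|\zeta^\top x_v|\le\sqrt{\kappa d}$ and $|x_v^\top\theta_w|\le C$. Lemma \ref{lem:score}(c) gives
\[
(E|\zeta^\top z_w|^q)^{1/q}\le C(\sqrt{q/n}+q\sqrt d/n).
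\]
Thus $\zeta^\top z_w=\cO(\sqrt{\log M/n})$, which proves the claim about $x^\top z_w$. Applying Minkowski's inequality to the sum of squared coordinates also gives $\|z_w\|=\cO(\delta_0)$. By Lemma \ref{lem:score}(a) and Theorem \ref{thm:opt},
\begin{equation}\label{eq:beta}
\big|\zeta^\top\beta_w-E_*\{\zeta^\top x_v(\Delta_w-x_v^\top\theta_w-\Lambda_w+\Lambda_{w^\circ})\}\big|\le Cn^{-1/2}.
\end{equation}
The Cauchy--Schwarz inequality yields $\|\beta_w\|\le\epsilon+\|\Lambda_w\|_*+\|\Lambda_{w^\circ}\|_*+Cn^{-1/2}$.

On $\cG$, we have $\hat\theta_w-\theta_w=\hat\Sigma_v^{-1}(\beta_w+z_w)=z_w+u_w$, with
\[
u_w=\hat\Sigma_v^{-1}\{\beta_w+(\bI-\hat\Sigma_v)z_w\}.
\]
Here $\|\hat\Sigma_v^{-1}\|\le2$, and $\|\bI-\hat\Sigma_v\|\|z_w\|=\cO(\sqrt{\log M/n})$ by \eqref{eq:gram} and $n\ge d^2\log(dM)$. This proves \eqref{eq:u}.
\end{proof}

Part (a) of the next lemma shows that the factor $\sqrt d$ does not compound over the four decisions. Part (b) bounds the total bias that the refinement must cancel.

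\begin{lemma}\label{lem:pilot}
(a) If $d\delta_1^r\le B$, then $ER(\hat\pi_0)\le C_B\delta_1^{1+r}$, where $C_B$ depends only on $B$, $\kappa$ and $r$.

(b) Without this condition, $E\{I(\cG)\sum_w\|u_w\|^2\}\le CM\bar\epsilon^2$.
\end{lemma}

\begin{proof}
(a) Constants in this part may depend on $B$. We show by induction from the leaves that $\|\Lambda_v\|_*=\cO(\bar\epsilon)$. This is trivial at a leaf. Suppose that it holds at all $w<v$. Then \eqref{eq:u} gives $\|u_w\|=\cO(\bar\epsilon)$ for all $w<v$, so
\[
e_v\le\epsilon+\max_{w<v}|x_{w^-}^\top z_w|+\sqrt{\kappa d}\,\max_{w<v}\|u_w\|=\cO(\delta_1)
\]
uniformly in $\omega$. By \eqref{eq:path} and Lemma \ref{lem:margin}, $E_*\Lambda_v^j=\cO(\delta_1^{j+r})$ for $j=1,2$. Since $\delta_1^{2+r}=\bar\epsilon^2d\delta_1^r\le B\bar\epsilon^2$, the case $j=2$ completes the induction, which has only four steps. The case $j=1$ at the root bounds $E\{R(\hat\pi_0)I(\cG)\}$. The event $\cG^c$ contributes at most $Ce^{-c\sqrt n}\le C\delta_0^{1+r}$.

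(b) Put $e'=\epsilon+\max_{w<v}|x_{w^-}^\top z_w|$ and $e''=\max_{w<v}|x_{w^-}^\top u_w|$. Considering which of the two is larger in \eqref{eq:path} gives, on $\cG$,
\[
\Lambda_v\le16e'I(G_v\le4e')+16e''.
\]
Lemma \ref{lem:margin} applies to $e'$ with $\delta=\epsilon+\delta_0$. Moreover, $(\epsilon+\delta_0)^{2+r}\le C\bar\epsilon^2$, because $\epsilon\le1$ and $d\delta_0^r\le1$. For the other term, $E_*(e'')^2\le\sum_{w<v}\|u_w\|^2$.

Let $L_v=E\{I(\cG)\|\Lambda_v\|_*^2\}$ and $B_w=E\{I(\cG)\|u_w\|^2\}$. The preceding bounds and \eqref{eq:u} give
\[
L_v\le C\Big(\bar\epsilon^2+\sum_{w<v}B_w\Big),\qquad B_w\le C(\bar\epsilon^2+L_w+L_{w^\circ}).
\]
Let $N_v\ge1$ be the number of leaves of the subtree rooted at $v$. Then $N_{w^\circ}=N_w$ and $\sum_{w<v}N_w\le4N_v$. Starting from $L_\ell=0$, induction over the four levels gives $L_v\le CN_v\bar\epsilon^2$ and $B_w\le CN_w\bar\epsilon^2$. Sum over $w$ and use $N_o\le4M$.
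\end{proof}

\subsection{Proofs of Theorems \ref{thm:upper} and \ref{thm:floor}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Regret is bounded, so we may assume $\delta_*\le1$. Put $\tau=(M\log M/n)^{1/(2+r)}$, so that
\[
\alpha=\min\{\sqrt d\,\epsilon,\ (d\epsilon^2\tau^{2+r})^{1/(4+r)}\}.
\]
The first entry attains the minimum if $\sqrt d\,\epsilon\le\tau$. Otherwise the second does, and $\alpha\ge\tau$.

\smallskip\noindent\textbf{Case 1: $\sqrt d\,\epsilon\le\max(\delta_0,\tau)$.} Here $\delta_1\le2\delta_*$. We claim that $d(\sqrt d\,\epsilon)^r\le1$. This is immediate under the first alternative in \eqref{eq:n2}. Under the second, it follows from $d\tau^r\le1$ and $d\delta_0^r\le1$. Hence $d\delta_1^r\le2^r$, and Lemma \ref{lem:pilot}(a) gives $ER(\hat\pi_0)\le C\delta_*^{1+r}$. Take $\mathcal E=\{R(\hat\pi)\le R(\hat\pi_0)\}$ and apply Lemma \ref{lem:oracle}(a).

\smallskip\noindent\textbf{Case 2: $\sqrt d\,\epsilon>\max(\delta_0,\tau)$.} Here $\bar\epsilon\le2\epsilon$, $\alpha^{4+r}=\epsilon^2dM\log M/n$, and $\delta_*\ge\tau\ge n^{-1/(2+r)}$. Choose $s\in\cS$ with $\delta_*\le s<2\delta_*$. On $\cG^c$, let $\rho=\nu_s$. On $\cG$, let $\rho$ be the Gaussian component of $\nu_s$ with its means moved from $\hat\theta_w$ to $\theta_w+z_w$. Then, on $\cG$,
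\[
\KL(\rho,\nu_s)=\log2+\frac{d\log M}{2s^2}\sum_wu_w^\top\hat\Sigma_{w^-}u_w.
\]
By Lemma \ref{lem:pilot}(b) and $\|\hat\Sigma_v\|\le3/2$,
\[
\frac{\lambda+E\,\KL(\rho,\nu_s)}{ns}\le\frac{2\lambda}{ns}+\frac{C\alpha^{4+r}}{s^3}\le C\lambda s^{1+r}.
\]

Now draw $(\vartheta_w)$ from $\rho$. On $\cG$, given folds 1--4, the variable $x_{w^-}^\top(\vartheta_w-\theta_w-z_w)$ is centered Gaussian with variance at most $2\kappa s^2/\log M$. It is therefore $\cO(s)$. By Lemma \ref{lem:exp}, the resulting regime has $e_o=\cO(\epsilon+\delta_0+s)=\cO(s)$, uniformly in $\omega$. Inequality \eqref{eq:path} and Lemma \ref{lem:margin} give
\[
E\int R\,d\rho\le Cs^{1+r}+CP(\cG^c)\le Cs^{1+r}.
\]
Finally, $sF(Cs)\le Cs^{1+r}$ because $s\ge\epsilon$. Lemma \ref{lem:oracle}(b) yields $ER(\hat\pi)\le C\lambda\delta_*^{1+r}$, and we take $\mathcal E$ to be the whole sample space.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:floor}]
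(a) For large $n$, condition \eqref{eq:n1} holds and $d\delta_1^r\le d(1+\sqrt d)^r$. Apply Lemmas \ref{lem:pilot}(a) and \ref{lem:oracle}(a).

(b) Fix $\pi\in\Pi$ and put $t=[\{\lambda+\log(1/\nu(\pi))\}/n]^{1/(2+r)}\ge1/n$. If $t>1$, the bound is trivial. Otherwise apply Lemma \ref{lem:oracle}(b) with $s\in\cS\cap[t,2t)$ and $\rho$ the point mass at $\pi$, for which $\KL(\rho,\nu_s)=\log\{2/\nu(\pi)\}$.

For the last claim, finite unions of rational rectangles approximate any Borel set in probability. The rectangle library therefore contains regimes that agree with $\pi^*$ at all of the finitely many nodes with probability arbitrarily close to one. Payoffs are bounded, so $\inf_{\pi\in\Pi}R(\pi)=0$. Use the bound with $r=0$ and let $n\to\infty$ for each fixed $\pi$.
\end{proof}

\section{Proof of the lower bounds}\label{sec:low}

\subsection{A family of trials}

All the lower bounds use one construction, in which each test either reveals the treatment effect or is inconclusive. Let $p=d-3\ge d/4$ and $0<\delta\le1/32$. The free covariates are $(X_0,\bX)\in\mathbb R\times\mathbb R^p$.
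\begin{itemize}
\item With probability $1-\delta^r/8$, the individual is \emph{common}: $X_0$ is a uniform sign and, independently, $\bX$ is uniform on the $2p$ points $\pm\sqrt p\,\mathbf e_i$, where $\mathbf e_i$ are the coordinate vectors.
\item With probability $\delta^r/8$, the individual is \emph{rare}: $X_0=0$ and $\bX$ is uniform on a finite set $\mathcal X\subset\{x:\|x\|^2\le p\}$.
\end{itemize}
Given functions $f_1,\dots,f_M$ of $(X_0,\bX)$ with $|f_j|\le\delta$, put
\[
q_j=\tfrac12+\tfrac18X_0\{I(j=1)-I(j=2)\}+f_j\in[\tfrac14,\tfrac34].
\]
Given $(X_0,\bX)$, let $B_j\sim\mathrm{Bernoulli}(q_j)$ independently, and let $\xi$ be an independent uniform sign. The menu $\cJ_1$ offers the $M$ tests $Z_j=\xi B_j$, one at a time, each at cost $1$. There are no second-stage covariates, and $\cJ_2=\{\emptyset\}$. Both treatments are independent fair coin flips, $Y(a_1,a_2)=a_1\xi$, and the treatment cost is $(a_1+a_2)/2$. Assumption \ref{a:id} holds, and Assumption \ref{a:nuis} holds with the known propensity scores.

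The second treatment has contrast $-1/2$. Since $E(\xi\mid X_0,\bX,Z_j)=Z_j$, the first treatment has contrast $Z_j-1/2$. Both are linear, with gaps of at least $1/2$. Test $j$ has Q-value
\[
E\{(Z_j-1/2)_+\mid X_0,\bX\}-1=q_j/4-1.
\]
For a common individual, the second moment matrix of $(1,X_0,\bX,Z_j)$ is diagonal, with last entry at least $1/4$ and all other entries equal to $1$. Common individuals have probability at least $1/2$. Hence $x_o^\top\Sigma_o^{-1}x_o\le2d$ at the root and $x_v^\top\Sigma_v^{-1}x_v\le8d$ at the other nodes, and Assumption \ref{a:bd} holds.

Assumption \ref{a:mis} holds if each $f_j$ is within $\epsilon$ of a linear function on the support. In every law over which we maximize, each rare point has one \emph{best test} $j$ with $f_j=\delta$, and the other $f_{j'}$ vanish there. The gap at the root is then $\delta/4$ for rare individuals and at least $(1/8-2\delta)/4\ge1/64$ for common ones. Thus $P_*(G_v\le t)\le(64t)^r$ for all $t\ge0$ and all $v$, which gives Assumption \ref{a:margin}. By Theorem \ref{thm:opt},
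\begin{equation}\label{eq:rare}
R(\pi)\ge\frac{\delta^{1+r}}{32}\times(\text{fraction of $\mathcal X$ at which $\pi$ misses the best test}).
\end{equation}

\begin{lemma}\label{lem:test}
Let $P_0,\dots,P_m$, with $m\ge2$, be laws of this form with the same distribution of $(X_0,\bX)$. Suppose that each $P_i$, $i\ge1$, arises from $P_0$ by adding a function $h_i$ to a single $q_j$, where $42n\,Eh_i^2\le(\log m)/8$. If $i$ is uniform on $\{1,\dots,m\}$, any guess $\hat\imath$ based on $7n$ observations is wrong with probability at least $1/8$.
\end{lemma}

\begin{proof}
We may reveal $\xi$ and all the $B_j$. The $\chi^2$ divergence of $P_i$ from $P_0$ is $E[h_i^2/\{q_j(1-q_j)\}]\le6Eh_i^2$. For the whole sample, it is at most $e^{42nEh_i^2}-1\le m^{1/8}-1\le m/8$. Two applications of the Cauchy--Schwarz inequality give
\[
\frac1m\sum_iP_i(\hat\imath=i)\le\frac1m+\frac1m\sum_i\sqrt{\frac m8P_0(\hat\imath=i)}\le\frac12+\frac1{\sqrt8}<\frac78.\qedhere
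\]
\end{proof}

We use the following consequence twice. Assign a pair of tests to each rare point, and choose the best test at each point uniformly from its pair, independently across points. Let all $f_j$ vanish for common individuals. Suppose that
\begin{equation}\label{eq:many}
|\mathcal X|\ge61\,n\delta^{2+r}.
\end{equation}
Fix one rare point and condition on the choices at the others. Lemma \ref{lem:test} applies with $m=2$ and $Eh_i^2=\delta^{2+r}/(8|\mathcal X|)$, where $P_0$ sets all $f_j$ to zero at the fixed point. By \eqref{eq:rare}, every procedure then has average expected regret at least $\delta^{1+r}/256$.

\subsection{Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:ls}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to treat the three terms separately. Let $c_1\le1/41$ be a small constant depending only on $r$. Steps 2 and 3 are needed only when $\epsilon>0$.

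\smallskip\noindent\textbf{Step 1: The term $\delta_0$.} Take $\delta=c_1\delta_0$, so that $\delta^r\le1/d$, and $\mathcal X=\{\sqrt p\,\mathbf e_1\}$. For $i=1,\dots,M$, let $P_i$ have $f_i=\delta\,\mathbf e_1^\top\bX/\sqrt p$ and all other $f_j$ zero. These functions are linear. Let $P_0$ have all $f_j$ zero. Then
\[
Eh_i^2\le\delta^2(1/p+\delta^r)\le5\delta^2/d=5c_1^2\log M/n.
\]
Lemma \ref{lem:test} with $m=M$, together with \eqref{eq:rare}, gives expected regret at least $\delta^{1+r}/256$ under some $P_i$.

\smallskip\noindent\textbf{Step 2: The term $\epsilon$.} Take $\delta=\epsilon/32$ and any set $\mathcal X$ satisfying \eqref{eq:many}. Assign the pair $\{1,2\}$ to every point. Each $f_j$ is within $\epsilon$ of zero, so the worst-case expected regret is at least $c\epsilon^{1+r}$.

\smallskip\noindent\textbf{Step 3: The term $\alpha$.} Take $\delta=c_1\min(1,\alpha/\sqrt{\log M})$. If $\delta\le\epsilon$, Step 2 suffices, so suppose $\delta>\epsilon$. We use nearly orthogonal vectors, as \citet{du2020} and \citet{lattimore2020} do, and repeat them on disjoint blocks of coordinates. Let
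\[
m=\lceil4(\delta/\epsilon)^2\log M\rceil\le8(\delta/\epsilon)^2\log M\le8c_1^2d\le p.
\]
By Hoeffding's inequality, two independent uniform vectors in $\{\pm m^{-1/2}\}^m$ have an inner product exceeding $\epsilon/\delta$ in absolute value with probability at most $2e^{-m\epsilon^2/(2\delta^2)}\le2M^{-2}$. A union bound gives $\lfloor M/2\rfloor$ such vectors $y_i$ with $|y_i^\top y_{i'}|\le\epsilon/\delta<1$ for $i\ne i'$.

Choose $\lfloor p/m\rfloor$ disjoint blocks of $m$ coordinates. Let $y_{ik}\in\mathbb R^p$ equal $y_i$ on block $k$ and zero elsewhere. Let $\mathcal X$ consist of the distinct points $\sqrt p\,y_{ik}$, and assign the pair $\{2i-1,2i\}$ to $\sqrt p\,y_{ik}$. Then
\[
|\mathcal X|\ge\frac M3\cdot\frac d{8m}\ge\frac{\epsilon^2dM}{192\,\delta^2\log M},\qquad
\delta^{4+r}\le\frac{c_1^{4+r}\epsilon^2dM}{n(\log M)^{1+r/2}}.
\]
Since $\log M\ge\log2$, condition \eqref{eq:many} holds when $c_1$ is small enough.

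It remains to check Assumption \ref{a:mis} for every choice of best tests. A test in no pair has $f_j=0$. For $j\in\{2i-1,2i\}$, define the linear function
\[
L_j(x)=\frac{\delta}{\sqrt p}\sum_kI(j\text{ is best at }\sqrt p\,y_{ik})\,y_{ik}^\top x.
\]
Each support point meets at most one block, so at most one term of the sum is nonzero.
\begin{itemize}
\item At a common point, $f_j=0$ and $|L_j|\le\delta/\sqrt m\le\epsilon$.
\item At $\sqrt p\,y_{ik}$, we have $L_j=f_j$.
\item At $\sqrt p\,y_{i'k}$ with $i'\ne i$, we have $f_j=0$ and $|L_j|\le\delta|y_i^\top y_{i'}|\le\epsilon$.
\end{itemize}
Thus $|f_j-L_j|\le\epsilon$ on the support, and the worst-case expected regret is at least $\delta^{1+r}/256$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ls}]
Take $\delta=\sqrt p\,\epsilon/32$, so that $\delta\le1/32$ and $\delta^r\le1/d$. Let $\mathcal X$ consist of the all-ones vector $\mathbf 1$. Put $L=\delta\,\mathbf 1^\top\bX/p$, $f_2=0$ and $f_1=-L+2\delta I(X_0=0)$. At the rare point, $f_1=L=\delta$. At common points, $|f_1-L|=2\delta/\sqrt p\le\epsilon$. All the assumptions therefore hold.

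(a) The Q-value of test 1 minus that of test 2 is $(X_0/4+f_1)/4$. At the rare point, the least squares projection of $I(X_0=0)$ on $x_o$ equals $(\delta^r/8)\,x_o^\top\Sigma_o^{-1}x_o\le1/4$. The projected contrast there is at most $(-\delta+\delta/2)/4=-\delta/8$. The rule thus picks test 2, and \eqref{eq:rare} gives regret at least $\delta^{1+r}/32\ge c(\sqrt d\,\epsilon)^{1+r}$.

(b) Below the root, the contrasts are exactly linear and the gaps are at least $1/2$. The induction in Lemma \ref{lem:pilot}(a), run with $\epsilon=0$ on these subtrees, gives $\|\Lambda_w\|_*=\cO(n^{-1/2})$ for both children $w$ of the root.

Repeat the proof of Lemma \ref{lem:exp} at the root, with $\theta_w$ replaced by the least squares coefficient $\theta_w^{\rm LS}$. This is allowed because $|x_o^\top\theta_w^{\rm LS}|\le|x_o^\top\theta_w|+\sqrt{2d}\,\epsilon\le C$. The term $\Delta_w-x_o^\top\theta_w^{\rm LS}$ now contributes nothing to \eqref{eq:beta}, so $\|u_w\|=\cO(n^{-1/2})$. At the rare point, it follows that
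\[
x_o^\top(\hat\theta_w-\theta_w^{\rm LS})=\cO(\sqrt{d/n}).
\]
If $\epsilon\ge C_1n^{-1/2}$ and $C_0,C_1$ are large, Markov's inequality and \eqref{eq:gram} show that this error is smaller than $\delta/8$ in absolute value with probability at least $1/2$. The pilot then picks test 2 at the rare point, and \eqref{eq:rare} gives $ER(\hat\pi_0)\ge\delta^{1+r}/64$.
\end{proof}

\end{document}
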